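# Robust Aperiodicity and Undecidability in Generalized Joint Replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that cyclic schedules are not generically optimal in generalized joint replenishment. When the number of items is large enough, there is a nonempty open set of instances on which every optimal policy replenishes two fixed subsets of items at rates whose ratio is exactly $\log_2 3$. All demand rates, holding costs, storage limits and ordering costs, as well as the vehicle capacity, vary independently over this set. No instance in it has an optimal cyclic schedule, or an optimal policy made of independent cyclic schedules on a partition of the items. This answers a question of Adelman and Klabjan. We also construct, from any Turing machine, an open box of instances that all have an optimal cyclic schedule if the machine halts, and that all lack one otherwise. Our instances have finite storage limits and vehicle capacity. Their ordering costs are strictly increasing and strictly subadditive, but are not of major/minor form.

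**Keywords.** Deterministic inventory theory, cyclic schedule, generic optimality, undecidability.

## 1 Introduction

> *…we are still facing profound gaps in our structural understanding of optimal such policies…* –Segev (2025), on dynamic replenishment policies

Work on joint replenishment is mostly about schedules that repeat. For the classical model, power-of-two schedules are within about 2% of optimal (Roundy, 1985), and the dynamic optimum can be approximated efficiently to any fixed accuracy (Segev, 2025). Much less is known about policies that are exactly optimal.

Adelman and Klabjan (2005) introduced the generalized joint replenishment problem, which allows arbitrary ordering costs, storage limits and a vehicle capacity. They proved that an optimal policy exists and that cyclic schedules approach its cost. They also gave two-item instances with no optimal cyclic schedule. In those instances the items are managed separately on incommensurable cycles, and an arbitrarily small change in the data makes a cyclic schedule optimal. They asked whether an optimal policy can always be assembled from independent cyclic schedules on a partition of the items.

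An isolated counterexample would leave a good defense of cyclic schedules intact, namely that they are optimal for typical data. There is strong evidence for this view in neighboring fields. Periodic orbits are optimal for generic Lipschitz costs over expanding and hyperbolic maps (Contreras, 2016; Huang et al., 2019). A recent preprint obtains the same conclusion for $C^2$-generic potentials in Lagrangian dynamics (arXiv:2612.20702). In the classical finite-dimensional families with aperiodic optima, the exceptional parameters form a nowhere dense set (Bousch, 2000; Bousch and Mairesse, 2002).

We show that this defense fails for the generalized problem. Our main results are the following.

- For every sufficiently large number of items, there is an open set of instances on which the ratio of two optimal replenishment rates is locked at $\log_2 3$. No policy built from cyclic schedules on a partition of the items is optimal there.
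- Whether an optimal cyclic schedule exists is undecidable, even when the answer is promised to be constant on a given open box of data.

We also show that, on the first open set, optimal solutions of the primal linear program of Adelman and Klabjan have no atoms, and the loss from using a cyclic schedule decays at most polynomially in its length.

The instances are large and the open sets are small. They use storage limits, the vehicle capacity, and general subadditive ordering costs. We make no claim about uncapacitated instances, or about major/minor or traveling salesman costs.

The hardness results of Schulz and Telha (2020) and Tuisov and Yedidsion (2020) concern optimization within classes of periodic policies, whereas we allow all policies.Three ideas are borrowed. Forcing aperiodicity by multiplying a bounded number by powers of 2 and 3 is due to Kari (1996). The encoding of Turing machines by piecewise linear maps is that of Moore (1990) and Koiran et al. (1994). Canceling a fixed offset by passing two samples through one device is standard in analog electronics (Enz and Temes, 1996). Our contribution is an inventory system in which such computations remain exact, and remain optimal, after all of the data have been changed.

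### 1.1 An Irrational Ratio that Survives Perturbation

Consider a number $z$ that must stay in $[1,6]$ and is at each step either doubled or divided by three. This can go on forever: double when $z<3$ and divide otherwise. After $N_1$ doublings and $N_2$ divisions,
$$|N_1\log 2-N_2\log 3|\le \log 6 .$$
Hence $N_1/N_2\to\log_2 3$, and no cycle is possible.

An inventory system that imitates this rule for one choice of data need not do so for nearby data. The multipliers may change, and the operations may acquire additive errors. The cost may also come to depend on $z$, so that it pays to steer $z$ into a cycle.

We keep the multipliers exact by making them counts of deliveries of a single item. We remove additive errors by carrying $z$ as a pair $(v+z,v-z)$, whose members pass through the same items one after the other. Finally, we make holding costs affine in these numbers, so that the cost of a pair does not depend on $z$. The last step rests on a cancellation. If a tank is refilled from empty to full at time $t$, and its neighboring deliveries occur at fixed times, then the quadratic terms in its holding cost before and after $t$ have opposite signs.

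### 1.2 Outline

Section 2 states the problem and the main theorems. Section 3 introduces a class of discrete-time systems, which we call circuits, and shows how they compute in the presence of offsets. Section 4 realizes circuits as open sets of replenishment problems. Section 5 draws the consequences for cyclic schedules.

## 2 Problem Description

Each item $i$ in a finite set $\mathcal I$ has a demand rate $\lambda_i$, a holding cost rate $h_i$ and a storage limit $\overline X_i$. A replenishment instantly delivers positive quantities to a nonempty subset $I\subseteq\mathcal I$. It costs $C_I$ and may carry at most $\overline A$ units in total. A *schedule* is a sequence of replenishments, finitely many in each bounded time interval, that keeps the inventory of every item $i$ in $[0,\overline X_i]$. Several replenishments may occur at the same time.

Let $\mathrm{cost}(H)$ be the ordering and holding cost of a schedule during $[0,H)$, and let $N_I(H)$ count its replenishments of exactly the subset $I$ in that period. The objective is $\limsup_{H\to\infty} \mathrm{cost}(H)/H$. For nondecreasing ordering costs, Adelman and Klabjan (2005, Theorem 1) show that the minimum $J^*$ is attained and does not depend on the initial inventories. A schedule is *cyclic* if its replenishments and inventories are periodic in time.

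An *instance* is a vector
$$\big((\lambda_i,h_i,\overline X_i)_{i\in\mathcal I},\ \overline A,\ (C_I)_{I\neq\emptyset}\big)$$
of positive, finite numbers. It is *strict* if $C_I<C_{I'}$ whenever $I\subsetneq I'$, and $C_{I\cup I'}<C_I+C_{I'}$ for all nonempty $I,I'$. Open sets refer to the Euclidean topology on all coordinates.

**Theorem 1.** *For every sufficiently large number of items there are subsets $I',I''\subseteq\mathcal I$ and a nonempty open set $U$ of strict instances with the following properties. For every instance in $U$ and every optimal schedule:*

1. *The limits of $N_{I'}(H)/H$ and $N_{I''}(H)/H$ exist, are positive, and have ratio $\log_2 3$.*
2. *The replenishment times of some item are not eventually periodic.*

*In particular, no optimal schedule is cyclic or consists of cyclic schedules on the parts of a partition of $\mathcal I$.*

Since $U$ contains rational points, a change of units gives such instances with integer data.

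**Theorem 2.** *There is an algorithm that maps a Turing machine $\mathsf M$ to a set of items and a nonempty open box $U_{\mathsf M}$ of strict instances, with rational corners, such that:*

1. *If $\mathsf M$ halts on the blank tape, then every instance in $U_{\mathsf M}$ has an optimal cyclic schedule.*
2. *Otherwise, no instance in $U_{\mathsf M}$ has one.*

*Consequently, any algorithm that never errs on whether a rational instance has an optimal cyclic schedule fails to answer at every rational point of some nonempty open set.*

## 3 A General Class of Circuits

### 3.1 Formulation

A *circuit* has finitely many real *signals* $y_k(n)$ and finitely many *bits* $b(n)\in\{0,1\}$, indexed by integer steps $n$. Each signal has a *range*, which is a compact interval with rational endpoints. There are finitely many equations, each imposed at every step. An equation sets a sum of terms equal to a rational constant. A term is a nonzero rational multiple of either $y_k(n-d)$, with $d\ge0$, or $b(n)y_k(n)$. Terms of the second kind are *gated*, and an equation has at most one of them.

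A *$\theta$-perturbation* adds an offset to each right-hand side and replaces each product $b(n)y_k(n)$ by $b(n)(y_k(n)+o)$, where $o$ is a further offset. Offsets have absolute value at most $\theta$. They may differ between equations, but do not depend on $n$.

Fix such a perturbation. A *run* assigns values to the signals and bits on a finite interval of steps, with each signal within $\theta$ of its range. Its error $\mathrm{Err}$ is the sum of the absolute residuals of all equations whose terms are defined. A *solution* is such an assignment on all of $\mathbb Z$ with no error. It is *interior* if every signal stays at least $\theta$ inside its range.

**Definition 1.** *A circuit is* **balanced** *if there are $\theta>0$ and $K<\infty$ such that every $\theta$-perturbation satisfies the next two assumptions.*

**Assumption A1.** *There is an interior solution.*

**Assumption A2.** *Every signal or bit $g$ has a mean $\bar g$ such that, on every run,*
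$$\Big|\sum_n (g(n)-\bar g)\Big|\le K(1+\mathrm{Err}).\tag{1}$$

Summing an equation over $n$ shows that the product in its gated term then satisfies (1) as well, with a larger $K$.

**Definition 2.** *A balanced circuit is* **cyclic** *if every $\theta$-perturbation has a periodic interior solution. It is* **acyclic** *if no $\theta$-perturbation has a periodic solution.*

All of these properties persist when $\theta$ is decreased.

We use the following device twice. Call a step *bad* if the absolute residuals within a fixed distance of it sum to more than a fixed small threshold, or if it lies within that distance of an end of the run. There are $O(1+\mathrm{Err})$ bad steps. Signals are bounded, so it suffices to verify (1) on the intervals between bad steps.

### 3.2 Exact Computation with Offsets

A *program* consists of a finite set $\Omega$ of modes, a rational $d\times d$ matrix $M_\omega$ and a compact rational box $B_\omega\subset\mathbb R^d$ for each mode, an integer $\ell\geq1$, and a set of words $W\subseteq\Omega^\ell$. A *trajectory* is a sequence $(z_i,\omega_i)_{i\in\mathbb Z}$ with
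$$z_i=M_{\omega_i}z_{i-\ell}\quad\text{for all } i,\tag{2}$$
$$(\omega_i,\dots,\omega_{i+\ell-1})\in W\quad\text{and}\quad z_{i-\ell}\in B_{\omega_i}\quad\text{whenever }\ell\mid i.\tag{3}$$
Thus a program runs $\ell$ interleaved computations and tests the first against the boxes. We call the $\ell$ indices in (3) a *round*.

**Lemma 1.** *Given a program and a rational $\kappa>0$, one can construct a circuit whose bits include $b_\omega$, $\omega\in\Omega$, and a number $\theta>0$ such that the following hold uniformly over all $\theta$-perturbations.*

(a) *Suppose a trajectory has $z_i=0$ for $\ell\nmid i$ and satisfies the box conditions with margin $\kappa$. Then there is an interior solution, which is periodic if the trajectory is.*

(b) *After deleting $O(1+\mathrm{Err})$ steps, every run splits into $O(1+\mathrm{Err})$ pieces. Each piece consists of triples of steps, grouped in whole rounds. Triple $i$ determines a mode $\omega_i$ and a vector $z_i$. The bit $b_\omega$ equals 1 twice in this triple if $\omega=\omega_i$, and never otherwise. Condition (3) holds with the boxes enlarged by $\kappa$, and the total error in (2) is $O(\mathrm{Err})$. A periodic solution gives a periodic trajectory for the enlarged boxes.*

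(c) *If the bits $b_\omega$ satisfy (1), then Assumption A2 holds.*

*Proof.* Take vector signals $u,g_\omega,w_\omega\in\mathbb R^d$, with equations
$$
\begin{aligned}
g_\omega(n)&=\tfrac12M_\omega\big[u(n-3\ell)-u(n-3\ell-1)-u(n-3\ell+1)\big],\\
w_\omega(n)&=b_\omega(n)g_\omega(n),\\
u(n)&=\sum_\omega w_\omega(n).
\end{aligned}\tag{4}
$$
We can impose a linear inequality by naming its left side as a new signal and choosing the range of that signal. The inequality may involve bits, since a bit can be read by gating a constant signal. On a run it then holds up to $O(\theta)$ and a multiple of the nearby residuals.

Add a marker bit $b_*$. Call a pattern of bits *legal* if, after a shift of time:

- $b_*(n)=1$ exactly when $3\ell\mid n$;
- there are modes $\omega_i$, satisfying the word condition in (3), such that $b_\omega(n)=1$ exactly when $n\in\{3i,3i+1\}$ and $\omega=\omega_i$ for some $i$.

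Exclude each window of $6\ell$ steps that occurs in no legal pattern by requiring the Hamming distance to it to be at least $1/2$. This is a linear inequality in the bits. For each inequality $f\ge0$ defining $B_\omega$, require
$$f\Big(\tfrac12\big[u(n-3\ell)-u(n-3\ell+1)\big]\Big)+G\big(2-b_*(n)-b_\omega(n)\big)\ge0 .$$
Choose $G$ large, then all unspecified range endpoints large in absolute value, and then $\theta$ small.

Suppose that the bits are legal and the perturbed equations hold. Put $z_i=\frac12[u(3i)-u(3i+1)]$. All $b_\omega$ vanish at step $3i+2$, so $u(3i+2)$ is a constant $v_0$ determined by the offsets. The first equation in (4) then gives
$$g_\omega(3i)=\hat g_\omega+M_\omega z_{i-\ell},\qquad g_\omega(3i+1)=\hat g_\omega-M_\omega z_{i-\ell},\tag{5}$$
with the same constant $\hat g_\omega$ in both. Hence
$$u(3i)=v_{\omega_i}+M_{\omega_i}z_{i-\ell},\qquad u(3i+1)=v_{\omega_i}-M_{\omega_i}z_{i-\ell},\tag{6}$$
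where $v_\omega=O(\theta)$ depends only on the offsets and on $\omega$. Subtracting gives (2) exactly.

For (a), define $u$ on triple $i$ as $(v_{\omega_i}+z_i,\ v_{\omega_i}-z_i,\ v_0)$, and define the other signals by their equations.

For (b), the bits are legal between bad steps, apart from incomplete rounds. There (5) and (6) hold up to a multiple of the nearby residuals, and the box conditions hold to within $\kappa$.

For (c), equation (5) shows that the sum of $w_\omega$ over triple $i$ depends, up to nearby residuals, only on whether $\omega_i=\omega$. So $w_\omega$ satisfies (1). The marker satisfies (1) with mean $1/(3\ell)$. Up to residuals, every other signal is a fixed affine combination of delayed bits and delayed signals $w_\omega$. □

### 3.3 Elementary Circuits

A circuit is *elementary* if:

- all signals have the same range $[1,Y]$, and all coefficients equal 1;
- no signal occurs twice in an equation, and each bit gates exactly one term;
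- an equation either has no delays or reads $y_k(n)+y_{k'}(n-1)=c$ with $k<k'$.

**Lemma 2.** *Every balanced circuit can be converted into a balanced elementary circuit, which is cyclic or acyclic if the original is. Each of its sufficiently small perturbations determines a perturbation of the original. The original bits are among its bits and keep their means.*

*Proof.* Clear the denominators of the coefficients. Shift each signal by an even integer so that all ranges lie in $[2,Y_0]$ for an integer $Y_0$. A gated term then acquires an integer multiple of $2b(n)$.

We add auxiliary signals one at a time. Each is defined by an equation stating that the new signal plus some existing terms equals a constant. This produces constants, negatives, copies and sums. It also produces one-step delays, provided that the new signal is numbered below the old ones. So we can produce any integer combination of delayed signals, plus any rational constant. Proceed as follows.

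1. Let each original bit $b$ gate a constant signal 2. This makes $2b$ available.
2. For each original gated term $by_k$, introduce a private bit $b'$ and produce $b'y_k$.
3. Produce the left side of each original equation, using $b'y_k$ for $by_k$, and require it to equal the appropriate constant.
4. Impose the original ranges, and the inequalities
$$b'y_k-2b+1\ge0,\qquad 2Y_0b-b'y_k+1\ge0 .$$
An inequality $f\ge0$ is imposed by producing the signal $1+f$.

For $y_k\in[2,Y_0]$, both displayed inequalities hold with margin 1 if $b'=b$. Otherwise one of them fails by at least 1. Choose the constants so that all signals other than the signals $1+f$ are at least 2 whenever the original ranges hold and $b'=b$. Choose $Y$ to exceed all the resulting values by 1.

Now perturb the new circuit by at most $\theta'$. By substitution, each auxiliary signal differs from its intended expression by an affine function of the bits with coefficients $O(\theta')$, plus a multiple of the nearby residuals. In the left side of an original equation, the only bits that enter are the $b(n)$ and $b'(n)$ of its gated term.

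For small $\theta'$, the inequalities force $b'=b$ between bad steps. There the original signals form a run of one fixed $\theta$-perturbation of the original circuit, with error $O(\mathrm{Err})$. This gives (1) for the original signals, bits and gated products, and hence for the auxiliary signals. It also shows that solutions restrict to solutions.

Conversely, an interior solution of that perturbation extends through the defining equations. The extension is interior when $\theta'$ is small relative to $\theta$. Restriction and extension both preserve periodicity. □

## 4 Realization in Generalized Joint Replenishment

**Theorem 3.** (Realization) *Let a balanced elementary circuit be given. For every sufficiently large number of items there are a nonempty open box $U$ of strict instances and a subset $I_b$ of items for each bit $b$, with the following properties. Each instance in $U$ determines a $\theta$-perturbation of the circuit, and:*

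(a) *There are $f,c,K'>0$ such that, for every schedule, every $H$ and every bit $b$,*
$$\mathrm{cost}(H)-J^*H\ \ge\ c\,\big|N_{I_b}(H)-\bar b fH\big|-K'.$$

(b) *If some $\bar b$ is irrational, then there is an item whose replenishment times are not eventually periodic in any optimal schedule.*

(c) *An optimal cyclic schedule exists if the circuit is cyclic, and does not exist if it is acyclic.*

*The box has rational corners and is computable from the circuit and rational values of $\theta$ and $K$.*

### 4.1 The Instance

Let the circuit have $q$ signals and $J$ equations, with right-hand sides $c_j$. Assumption A1 gives $0\le c_j\le qY$. By adding constant signals we may take $q\ge3$ odd. Put
$$S=4J+1,\qquad m=qS,\qquad \Lambda=2(Y-1),\qquad R_j=\Lambda\big(j-\tfrac14\big)+\tfrac{Y+1}2 .$$

In the intended schedule a replenishment, called a *tick*, occurs at each integer time. Ticks cycle through the types $0,\dots,m-1$, and one cycle represents one step of the circuit. The cycle is divided into $q$ *slots* of $S$ ticks.

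Within slot $k$, the tick in position 0 is the *opening*. For $1\le j\le J$, the ticks in positions $j$ and $S-j$ are the *early* and *late* ticks $(j,k)$. Early and late ticks are called *tight*, because their vehicles will be full. Each slot also contains one further replenishment, called a *float*, at a time $t\in[S/2-\frac14,\,S/2+\frac14]$ after its opening. This time encodes the signal
$$y_k=\tfrac{Y+1}2+\Lambda\big(t-\tfrac S2\big)\in[1,Y].\tag{7}$$

Table 1 lists the items. The first four kinds are *control items*, which enforce the order of the ticks. The others are *signal items*. Probe $j$ converts float times into free vehicle capacity, accumulator $j$ adds up these capacities, and the buffers give capacity a value.

**Table 1: Nominal data.** Types are taken modulo $m$.

| Item | $\lambda_i$ | $\overline X_i/\lambda_i$ | $h_i$ | Admitted at |
|---|---|---|---|---|
| clock | 1 | 1 | $\eta$ | all types |
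| token $\tau$, for each type $\tau$ | see text | $m+\frac12$ | $\eta$ | type $\tau$ |
| spacer $\tau$, for each type $\tau$ | 1 | $\frac m2+1$ | $\eta$ | types $\tau$ and $\tau+\frac{m-1}2$ |
| pointer | $R_1+1$ | $m$ | $\eta$ | types 1 and 2 |
| probe $j$ | $\Lambda$ | $\frac S2-j+\frac14$ | 0 | openings, floats, and early and late ticks $(j,k)$ for all $k$ |
| accumulator $j$ | $2qY$ | $m-\frac{c_j}{2qY}$ | 0 | one opening, and late ticks $(j,k)$ with $y_k$ in equation $j$ |
| buffer of a tight type in position $p$ | $2Y$ | $m+1$ | $\varepsilon/p$ | that type, and the opening of its slot |

The opening of accumulator $j$ is that of slot 1 if equation $j$ has no delays. It is that of slot $k'$ if the equation is $y_k(n)+y_{k'}(n-1)=c_j$. In both cases, the late ticks of the accumulator between two of its openings correspond to the terms of equation $j$ at a single step.

Every tight type has its own buffer, except for the late types that correspond to ungated terms. The *route* of a type is the set of items admitted there, with one exception. A late type that corresponds to a term gated by $b$ has two routes. The route $I_b$ omits the buffer and represents $b=1$. The other omits the accumulator and represents $b=0$.

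The *control load* of a type is the total demand of its control items until their next admitted ticks in the intended schedule. Tokens of types that are not tight have demand rate 1. To increase the number of items, add copies of token 0. Choose $\overline A$ to exceed $\max_jR_j$ plus the total storage of all items other than tokens of tight types. Then choose the remaining token rates so that the control load at the early and late ticks $(j,k)$ is $\overline A-R_j$.

Assign price 1 to every nonempty subset of a route, regarded as a tick of that type. Assign price $\gamma$ to every nonempty set of probes, regarded as a float. Let $C^0_I$ be the least total price of a partition of $I$ into ticks and floats. This function is nondecreasing and subadditive.

We choose the rational numbers
$$1\gg\eta\gg\gamma\gg\varepsilon\gg\delta>0$$
in this order, each a sufficiently small multiple of the one before. Constants in $O(\cdot)$ do not depend on them.

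Consider any strict instance whose data are within $\delta$ of the nominal data. Such instances contain an open box. To see this, replace the zero holding costs by $\delta/2$, put
$$C_I=C_I^0+\frac{\delta(1+|I|)}{2(1+|\mathcal I|)},$$
and take a small neighborhood. Rescale time so that a full tank of the clock lasts exactly one unit, which changes the data by $O(\delta)$. From now on, $\lambda,h,\overline X,\overline A$ and the control loads refer to this perturbed instance.

### 4.2 The Control Items

Fix any schedule and a horizon $H$. Split each replenishment into simultaneous ticks and floats, using a fixed cheapest partition of its subset $I$. Charge each part its price, and add $C_I-C^0_I$ to the charge of one part.

The clock is delivered only at ticks, so consecutive ticks are at most one time unit apart. The *lag* between them is 1 minus their distance. If there are $N$ ticks before $H$, with total lag $\sigma$, then
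$$N=H+\sigma+O(1).\tag{8}$$

Fix $\sigma_0\in(0,\frac1{10})$ with $\Lambda\sigma_0<\theta/2$. A tick is *regular* if there are $2m$ ticks on each side of it before $H$, and the total lag in this window is less than $\sigma_0$. A *frame* consists of $m$ consecutive ticks beginning with a regular tick of type 0. It occupies the time up to, but not including, the following tick. A *chain* is a maximal sequence of adjacent frames.

Let $\sigma_n$ be the lag in frame $n$. Let $E_n$ be the sum, over its ticks, of the inventories that the admitted control items hold just before the tick. Put $\nu_n=\sigma_n+E_n$. Finally, let $\Gamma=O(\eta)$ be the holding cost of the control items over one intended cycle when they are empty just before every admitted tick.

**Lemma 3.** *Frames are disjoint, contain all but $O(1+\sigma)$ ticks, and form $O(1+\sigma)$ chains. Along a chain, the types either always increase by 1 (a forward chain) or always decrease by 1 (a backward chain). On a chain of $L$ frames, the holding cost of the control items is at least*
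$$L\Gamma+\frac\eta2\sum_nE_n-O\Big(\eta\big(1+\sum_n\sigma_n\big)\Big).\tag{9}$$
*On a backward chain, $\sum_nE_n\ge L-O(1+\sum_n\sigma_n)$.*

*Proof.* Only $O(1+\sigma)$ ticks are not regular. In the interior of the window of a regular tick, any $m$ consecutive ticks include every type. Otherwise a token would go without delivery for at least $m+1-\sigma_0$ time units. So the types there repeat a permutation with period $m$. This gives the first sentence.

Let $\pi(\tau)$ be the position of type $\tau$ modulo $m$, and put $r=(m-1)/2$. The storage limit of spacer $\tau$ forces $\pi(\tau+r)-\pi(\tau)\equiv\pm r$. Since $r$ generates $\mathbb Z_m$ and $\pi$ is injective, the sign is the same for all $\tau$. Thus $\pi(\tau)\equiv\pi(0)\pm\tau$.

If two consecutive admitted ticks of an item are $g$ time units apart, and its inventory just before the second is $e$, then its holding cost between them is $h(\lambda g^2/2+eg)$. Here $g\ge9/10$, and $g$ differs from its intended value only by lags. The intended values form the same multiset in both directions. Summing gives (9).

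In a backward frame, the pointer must be covered for $m-1$ ticks after type 1, rather than for one tick. Up to lags and $O(\delta)$, the control items at that tick therefore need
$$\overline A-R_1+(R_1+1)(m-2)\ge\overline A+2$$
units. The excess over $\overline A$ must already be in stock, which proves the last claim. □

### 4.3 The Signal Items

In a forward frame, the early and late ticks $(j,k)$ are at least $S-2j-\sigma_0$ apart. A full tank of probe $j$ does not last that long, so every slot contains a float. Call a forward frame *clean* if it has exactly $q$ floats.

In a clean frame each float contains every probe. The storage limits of the probes place it within $\frac14+\sigma_0+O(\delta)$ of time $S/2$ after the opening. Hence (7) defines values $y_k(n)$ within $\theta$ of $[1,Y]$. Moreover, the ticks and floats of the frame occur at distinct times, so each is a whole replenishment. Set $b(n)=1$ if the tick gated by $b$ delivers its accumulator, and $b(n)=0$ otherwise.

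The *refill points* of a signal item are the openings and floats at which it is admitted. Define the *slack* $Q_n$ of a clean frame as the sum of the following nonnegative quantities:

- the unused vehicle capacity at its tight ticks;
- the inventory of each signal item just before each of its refill points;
- the unused storage of each probe and accumulator just after each of its refill points.

**Lemma 4.** *The instance determines a $\theta$-perturbation of the circuit and a number $\Phi=q\gamma+O(\varepsilon)$ with the following properties. Consider $L$ adjacent clean frames, and put $Q=\sum Q_n$ and $\nu=\sum\nu_n$.*

(a) *Their signals and bits form a run with $\mathrm{Err}=O(1+Q+\nu)$. In all but $O(1+Q+\nu)$ of the frames, every tick delivers exactly the route prescribed by its type and the bits.*

(b) *Their charges, plus the holding costs of the signal items, total at least*
$$L(m+\Phi)+\frac\varepsilon2Q-O(\varepsilon(1+\nu)).$$
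*If $Q=\nu=0$, this total is $L(m+\Phi)+O(1)$.*

*Furthermore:*

(c) *Every interior solution is realized by a feasible schedule made of clean frames with $Q_n=\nu_n=0$. The schedule is cyclic if the solution is periodic.*

*Proof.* We write $\approx$ for equality up to a constant times $Q_n+\nu_n$, summed over the frame concerned and its neighbors. A bounded number of frames at the two ends are absorbed in the error terms.

*Quantities.* At a tight tick the control items receive their control load, up to $O(\nu_n+\nu_{n+1})$. Let $R$ be $\overline A$ minus that load. At the ticks $(j,k)$ we have $R=R_j+O(\delta)$.

Suppose consecutive refill points of a probe or accumulator are $g$ time units apart. Let $u$ be its unused storage after the first, and $e$ its inventory before the second. The quantities it receives in between total
$$\lambda g-\overline X+u+e.\tag{10}$$
In particular, if the float of slot $k$ occurs at time $t$ after the opening, then probe $j$ receives
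$$a^-\approx\lambda t-\overline X,\qquad a^+\approx\lambda(S-t)-\overline X\tag{11}$$
at its early and late ticks. At each of these ticks, the remaining capacity goes, up to $\approx$, to the one buffer or accumulator on the route. Write $\lambda_{(j)}$ for the demand rate of probe $j$. By (7), the remaining capacities are
$$R-a^-\approx\frac{\lambda_{(j)}}\Lambda\big(Y+1-y_k+o^-_{jk}\big),\qquad R-a^+\approx\frac{\lambda_{(j)}}\Lambda\big(y_k+o_{jk}\big).\tag{12}$$
The constants $o^-_{jk}$ and $o_{jk}$ are $O(\delta)$ and depend only on the data.

Now apply (10) to accumulator $j$. Its right side is $\approx(\lambda_{(j)}/\Lambda)(c_j+o_j)$ for a constant $o_j=O(\delta)$. The factor $\lambda_{(j)}/\Lambda$ is common to all terms, so it cancels, and we obtain
$$\sum_{k\text{ in equation }j}s_{jk}\,(y_k+o_{jk})\approx c_j+o_j.\tag{13}$$
Here $s_{jk}$ is the bit for a gated term and 1 otherwise, and each signal carries its prescribed delay. Thus the coefficients of the circuit are unchanged, and (13) is a $\theta$-perturbation of it.

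Up to $\approx$, every quantity on a prescribed route is bounded below by a positive constant. For tight ticks this follows from (11) and (12). Refills and deliveries to control items are bounded below directly. So a missing item forces the nearby $Q_n+\nu_n$ to be bounded below by a positive constant. This proves (a).

*Nominal costs.* Suppose that between two refill points $g$ time units apart, an item receives quantities $a_r$ at elapsed times $p_r$ and ends with inventory $e$. The integral of its inventory is
$$\lambda g^2/2+eg-\sum_rp_ra_r.\tag{14}$$
First evaluate the schedule at the nominal holding and ordering costs. The charges total $L(m+q\gamma)$, and among the signal items only buffers cost anything. By (14), each unit delivered to a buffer at its tight tick saves $\varepsilon$. Each unit that it holds just before its opening costs at least $\varepsilon$. Lags change these costs by $O(\varepsilon\nu)$.

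The buffers receive all the capacity of the tight ticks except what is unused or goes to other items. Sum (10) over probes and accumulators. The float times cancel, because $t+(S-t)=S$. So the total received by buffers at tight ticks is a constant times $L$, minus the part of $Q$ that does not concern buffer inventories, plus $O(1+\nu)$. Their nominal holding cost is therefore at least
$$L\Phi_0+\varepsilon Q-O(\varepsilon(1+\nu))\tag{15}$$
for a constant $\Phi_0=O(\varepsilon)$. Equality holds up to $O(1)$ when $Q=\nu=0$.

*Perturbed costs.* By (11) and (14), the integral of the inventory of probe $j$ over a slot is
$$\approx\ \frac{\lambda t^2}2-j(\lambda t-\overline X)+\frac{\lambda(S-t)^2}2-(S-j-t)\big(\lambda(S-t)-\overline X\big).$$
The coefficient of $t^2$ is $\lambda/2+\lambda/2-\lambda=0$, whatever the data. So this integral is affine in $y_k$.

Accumulators and buffers are replenished only at ticks. By (12) and (14), their inventory integrals are affine in the signals, bits and gated products, up to $\approx$. In a frame that uses its prescribed routes, the ordering cost is affine in the bits.

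Hence the true cost differs from the nominal cost by
$$\sum_n\psi(n)+O\big(\delta(1+Q+\nu)\big),$$
where $\psi$ is a fixed affine function of the signals, bits and gated products, with coefficients $O(\delta)$. By Assumption A2 and part (a),
$$\sum_n\psi(n)=L\bar\psi+O\big(\delta(1+Q+\nu)\big)$$
for a constant $\bar\psi=O(\delta)$. Put $\Phi=q\gamma+\Phi_0+\bar\psi$. Since $\delta\ll\varepsilon$, part (b) follows from (15).

*Feasibility.* Given an interior solution, place the ticks at the integers and the floats according to (7). Deliver to control items exactly their demand until the next admitted tick. Fill probes and accumulators at their refill points, and use (11) and (12) with equality. At its opening, give each buffer the rest of its demand for $m$ time units.

By (13), each accumulator runs out exactly at its next opening. It stays within its limits in between, because its deliveries at late ticks total less than its demand for one time unit. The same reasoning applies to the buffers.

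For the probes, note that $j<\overline X/\lambda$. Since the solution is interior and $\delta$ is small, also $t-j<\overline X/\lambda$ and $S-j-t<\overline X/\lambda$. So they stay within their limits too. Tight vehicles are exactly full, and all other vehicles have room by the choice of $\overline A$. This proves (c). □

### 4.4 Proof of Theorem 3

Put $\rho=1+(\Gamma+\Phi)/m=1+O(\eta)$. We compare the cost of an arbitrary schedule with $\rho$ per tick.

- Ticks outside frames, and the error terms in Lemma 3, lose $O(\eta(1+\sigma))$ in total.
- A backward frame has charges of at least $m+\Phi-O(\gamma)$. By Lemma 3 it pays a further $\eta/2$ in holding cost.
- A forward frame that is not clean has at least $q+1$ floats, so its charges are at least $m+\Phi+\gamma-O(\varepsilon)$.
- Lemma 4(b) applies to each maximal sequence of clean frames. Its constant loss $O(\varepsilon)$ is charged to the preceding frame, which is not clean, or to the start of the chain. Its loss $O(\varepsilon\sum E_n)$ is covered by (9).

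Define
$$D=\sigma+\#\{\text{frames that are not clean}\}+\sum_{n\text{ clean}}(Q_n+E_n).$$
By (8), $\rho N=\rho H+\rho\sigma+O(1)$, and $\rho\sigma$ dominates the losses $O(\eta\sigma)$. Since $\varepsilon\ll\gamma\ll\eta\ll1$, we obtain
$$\mathrm{cost}(H)\ \ge\ \rho H+\frac\varepsilon2D-O(1).\tag{16}$$
By Assumption A1 and Lemma 4(b,c), some schedule has average cost $\rho$. Hence $J^*=\rho$.

There are $H/m+O(1+D)$ clean frames, and they form $O(1+D)$ maximal sequences. All but $O(1+D)$ ticks lie in clean frames that use their prescribed routes. Lemma 4(a) and Assumption A2 now give
$$N_{I_b}(H)=\bar bH/m+O(1+D).$$
Together with (16), this proves (a).

For (b), consider the buffer of the type gated by $b$. It is delivered only at ticks. In a clean frame that uses its prescribed routes, it is replenished $2-b(n)$ times. Exactly $1-b(n)$ of these replenishments are followed by another within $S$ time units. An optimal schedule has $D=o(H)$ by (16). So the fraction of the buffer's replenishments that are followed by another within $S$ time units tends to $(1-\bar b)/(2-\bar b)$. If its replenishment times were eventually periodic, this limit would be rational, and so would $\bar b$.

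For (c), a periodic interior solution gives a cyclic schedule of average cost $\rho$, by Lemma 4. Conversely, along an optimal cyclic schedule $\mathrm{cost}(H)-\rho H$ is bounded, and hence so is $D$. Periodicity then forces all lags and slacks, and all $E_n$, to vanish, and all frames to be clean. By (13), the signals and bits form a periodic solution.

Finally, every constant in $O(\cdot)$ above can be bounded by finitely many rational operations on $\theta$, $K$, the demand rates and the capacities. So $\eta,\gamma,\varepsilon,\delta$ and the box can be computed. □

## 5 Consequences for Cyclic Schedules

### 5.1 An Open Set with No Cyclic Optimum

*Proof of Theorem 1.* Take the program with $d=\ell=1$, two modes with $M_1=2$ and $M_2=1/3$, $W=\Omega$, and $B_1=B_2=[\frac12,7]$. Let $\kappa=\frac14$, and form the circuit of Lemma 1. The rule of Section 1.1 is a bijection of $[1,6)$, so it gives a trajectory with margin $\kappa$. Thus Assumption A1 holds.

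On each piece in Lemma 1(b), the numbers $z_i$ lie in $[\frac14,8]$, except possibly the last. The logarithm is bounded and Lipschitz on $[\frac1{12},16]$. So if a run uses the two modes $N_1$ and $N_2$ times, taking logarithms in (2) and summing gives
$$|N_1\log2-N_2\log3|=O(1+\mathrm{Err}).$$
Hence the two mode bits satisfy (1) under every perturbation, with
$$\bar b_1=\frac23\cdot\frac{\log3}{\log6},\qquad \bar b_2=\frac23\cdot\frac{\log2}{\log6}.$$
By Lemma 1(c) the circuit is balanced. Apply Lemma 2 and Theorem 3, and put $I'=I_{b_1}$ and $I''=I_{b_2}$. Theorem 3(a) gives the first assertion. Since $\bar b_1$ is irrational, Theorem 3(b) gives the second. □

Adelman and Klabjan (2005) describe policies by finite measures $\mu$ on state-action pairs for which the current state and the next state have the same distribution. Their Theorem 2 provides a bounded optimal dual function $u^*$. For every optimal $\mu$ and $\mu$-almost every state-action pair, the cost of the action, minus $J^*$ times its duration, equals the decrease in $u^*$.

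**Proposition 1.** *For every instance in the set $U$ just constructed:*

1. *No optimal primal measure $\mu$ has an atom.*
2. *There are $c,\beta>0$ such that every cyclic schedule with $N$ replenishments per cycle has average cost at least $J^*+cN^{-\beta}$.*

*Proof.* Normalize an optimal $\mu$ and form the stationary Markov chain of state-action pairs that it defines. If $\mu$ has an atom, then some state has positive probability. By Poincaré recurrence the chain returns to that state, and almost surely every step satisfies the equality above. Summing around the resulting cycle gives an optimal cyclic schedule, contrary to Theorem 1.

For the second part, let a cycle have duration $T$ and replenish $I'$ and $I''$ exactly $N_1$ and $N_2$ times. The storage limit of the clock gives $T=O(N)$. By Theorem 3(a), the excess average cost is at least a positive constant times
$$|N_1/T-\bar b_1f|+|N_2/T-\bar b_2f| .$$
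If $N_1=N_2=0$, this is a positive constant. Otherwise it is at least a positive constant times $|N_1\log2-N_2\log3|/T$. Baker (1975, Theorem 3.1) gives $|N_1\log2-N_2\log3|\ge(2+N_1+N_2)^{-C}$ for an absolute constant $C$, which completes the proof. □

### 5.2 Undecidability on Open Sets

*Proof of Theorem 2.* We may assume that $\mathsf M$ has tape alphabet $\{0,1\}$ with blank 0, and states $1,\dots,s$ with $s\ge3$ and initial state 1. Let $r_0,r_1,\dots$ be the scanned symbol and those to its right. Let $l_0,l_1,\dots$ be the symbols to its left. Encode a configuration by
$$z=\Big(1,\ \text{state},\ \sum_{i\ge0}2l_i4^{-i},\ \sum_{i\ge0}2r_i4^{-i},\ \xi\Big),$$
where $\xi\in[1,6]$ is an extra register. Each tape coordinate lies in $[0,\frac23]$ or in $[2,\frac83]$, according to its leading symbol. Given the state, $l_0$ and $r_0$, a move of $\mathsf M$ is a rational affine map of the middle three coordinates. The first coordinate makes this map linear.

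A mode specifies a state, the symbols $l_0$ and $r_0$, and a multiplier in $\{2,\frac13\}$. If the state is not halting, its matrix keeps the first coordinate, performs the move, and multiplies $\xi$ by the multiplier. If the state is halting, its matrix sends $z$ to its first coordinate times $z^0=(1,1,0,0,1)$.

Put $\kappa=1/(20s)$. The box of a mode is the $\kappa$-neighborhood, in the maximum norm, of the product of $\{1\}$, its state, its two tape intervals and $[1,6]$. Let $\ell=|\Omega|$, and let $W$ consist of all orderings of $\Omega$. Form the circuit of Lemma 1.

Every mode occurs once per round, so Assumption A2 follows from Lemma 1(b,c). For Assumption A1, start the first computation at $z^0$, follow $\mathsf M$, and choose multipliers by the rule of Section 1.1. Keep the other computations at zero, and give them the remaining modes in a fixed order. This satisfies the box conditions with margin $\kappa$ at all positive times. A limit of shifts by whole rounds gives a trajectory on $\mathbb Z$. Thus the circuit is balanced. If $\mathsf M$ halts, the computation returns to $z^0$, and the circuit is cyclic.

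Conversely, suppose some perturbation has a periodic solution. By Lemma 1(b) there is a periodic trajectory for the enlarged boxes. Consider its first computation, in which $\xi>0$. No nonempty product of factors $2$ and $\frac13$ equals 1, so a halting mode must occur in every period.

After such a mode, $z=\alpha z^0$ with $|\alpha-1|\le2\kappa$. Scaling by $\alpha$ moves the state and tape coordinates of any code by at most $1/10$, and the enlarged boxes extend them by at most $1/10$. Distinct states and distinct tape intervals are at least 1 apart. By induction, each subsequent mode therefore names the true state and symbols of $\mathsf M$ started on the blank tape. A halting mode occurs again, so $\mathsf M$ halts. Hence the circuit is acyclic if $\mathsf M$ does not halt.

The constants in Lemmas 1 and 2 come from finitely many linear substitutions, and can be computed without knowing whether $\mathsf M$ halts. Lemma 2 and Theorem 3 now give the box $U_{\mathsf M}$.

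Finally, suppose an algorithm never errs and answers at some rational point of every nonempty open set. Running it in parallel on all rational points of $U_{\mathsf M}$ would decide whether $\mathsf M$ halts, which is impossible. □

## References

Adelman, D. and Klabjan, D. (2005). Duality and existence of optimal policies in generalized joint replenishment. *Mathematics of Operations Research*, **30**, 28–50.

Baker, A. (1975). *Transcendental Number Theory*. Cambridge University Press.

Bousch, T. (2000). Le poisson n'a pas d'arêtes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **36**, 489–508.

Bousch, T. and Mairesse, J. (2002). Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *Journal of the American Mathematical Society*, **15**, 77–111.

*$C^2$-generic periodicity and hyperbolicity of Aubry sets* (2026). Preprint, arXiv:2612.20702.

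Contreras, G. (2016). Ground states are generically a periodic orbit. *Inventiones Mathematicae*, **205**, 383–412.

Enz, C. C. and Temes, G. C. (1996). Circuit techniques for reducing the effects of op-amp imperfections: Autozeroing, correlated double sampling, and chopper stabilization. *Proceedings of the IEEE*, **84**, 1584–1614.

Huang, W., Lian, Z., Ma, X., Xu, L., and Zhang, Y. (2019). Ergodic optimization theory for a class of typical maps. arXiv:1904.01915.

Kari, J. (1996). A small aperiodic set of Wang tiles. *Discrete Mathematics*, **160**, 259–264.

Koiran, P., Cosnard, M., and Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, **132**, 113–128.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, **64**, 2354–2357.

Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, **31**, 1416–1430.

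Schulz, A. S. and Telha, C. (2020). Integer factorization and Riemann's hypothesis: Why two-item joint replenishment is hard. arXiv:2007.09045.

Segev, D. (2025). Near-optimal dynamic policies for joint replenishment in continuous/discrete time. arXiv:2506.18491.

Tuisov, A. and Yedidsion, L. (2020). The continuous joint replenishment problem is strongly NP-hard. arXiv:2006.05310.
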